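# A Short Proof of Ergodicity for Adaptive MCMC under the Minimal Drift Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Yang's ergodic theorem for adaptive MCMC algorithms whose kernels share a minorization condition and the drift condition $P_\gamma V\le V-1+b\mathbb I_C$. The proof combines Doeblin's contraction inequality, with an error term, and one telescoping sum. It needs no splitting, renewal theory, compactness argument or earlier convergence theorem. Three of Yang's hypotheses, including compactness of the parameter set, turn out to be unnecessary. The Weak Law of Large Numbers follows from the same estimate.

## 1 Introduction

An adaptive Markov chain Monte Carlo algorithm samples from a target distribution $\pi$ while using its own past to choose the next transition kernel; the standard example is that of Haario et al. (2001) [8]. Such an algorithm can fail to converge even when every kernel preserves $\pi$. Roberts and Rosenthal (2007) [12] proved that it converges under two conditions. Diminishing Adaptation asks that successive kernels become close. Containment asks that the convergence time of the *frozen chain*, obtained by stopping the adaptation at time $n$, be bounded in probability.

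Yang (2007) [13] studied kernels that satisfy a common minorization condition and the drift condition for positive recurrence. The main theorem of [13] gives ergodicity when the drift function is bounded in probability along the chain and the parameters lie in a compact set. Its proof verifies Containment by splitting the chain and estimating the four terms of a first-entrance last-exit decomposition. This uses compactness and the theory of regular chains in Meyn and Tweedie (1993) [11]. Atchadé and Fort (2010) [1, Section 2.4.4 of the arXiv version] report gaps in that proof.

The closest later results rely on other hypotheses. In [1], convergence of the kernels uniformly in the parameter is assumed, or is deduced from a polynomial drift condition. Stronger drift conditions are also used by Bai (2009) [2], Bai et al. (2011) [3] and Brown and Rosenthal (2024) [4]. Craiu et al. (2015) [6] and Chotard (2026) [5] start from the ergodicity of each kernel and obtain uniformity from continuity and compactness.

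Our proof does not need a convergence rate that is uniform in the parameter. It rests on the following observation. By hypothesis, the adaptive chain is unlikely to lie outside a large level set of the drift function. By Diminishing Adaptation, the same is true of the frozen chain for any fixed number of steps. On that level set Doeblin's contraction applies, so the frozen chain approaches $\pi$, and the adaptive chain follows it.

Section 2 fixes the notation, and Section 3 states the results and compares their hypotheses with those of [13]. Section 4 proves the ergodic theorem and Section 5 the weak law of large numbers (WLLN). Section 6 discusses the method and the sources of its ingredients.

## 2 Preliminaries

### 2.1 Adaptive MCMC

We work in the setting of [12] and [13]. Let $\pi$ be a probability measure on $(\mathcal X,\mathcal F)$, and let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be Markov kernels with $\pi P_\gamma=\pi$. As usual, $P_\gamma(x,A)$ is jointly measurable in $(x,\gamma)$. An adaptive MCMC algorithm is a process $(X_n,\Gamma_n)$ on $\mathcal X\times\mathcal Y$ satisfying

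$$\mathbb P[X_{n+1}\in A\mid\mathcal G_n]=P_{\Gamma_n}(X_n,A),\qquad \mathcal G_n=\sigma(X_0,\dots,X_n,\Gamma_0,\dots,\Gamma_n).\tag{2.1}$$

Throughout, $\mathbb P$ and $\mathbb E$ refer to fixed starting values $X_0=x_*$ and $\Gamma_0=\gamma_*$.

### 2.2 Total Variation And Diminishing Adaptation

For probability measures put $\|\mu-\mu'\|=\sup_{A\in\mathcal F}|\mu(A)-\mu'(A)|$. Integrating over the level sets of a measurable function $f$ gives

$$|\mu(f)-\mu'(f)|\le c\,\|\mu-\mu'\|\qquad\text{if }0\le f\le c.\tag{2.2}$$

We write

$$T(x_*,\gamma_*,n)=\|\mathbb P(X_n\in\cdot)-\pi\|,\qquad D_n=\sup_{x\in\mathcal X}\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|.$$

**Diminishing Adaptation** means that the random variables $D_n$ tend to $0$ in probability. Since $0\le D_n\le1$, this is equivalent to $\mathbb E D_n\to0$.

## 3 Ergodicity And The Weak Law Of Large Numbers

### 3.1 The Main Results

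**Theorem 3.1 (Ergodicity Theorem).** *Let an adaptive MCMC algorithm satisfy Diminishing Adaptation. Let $C\in\mathcal F$, a measurable $V:\mathcal X\to[1,\infty)$, $\delta>0$ and $b<\infty$ be such that, for every $\gamma\in\mathcal Y$:*

*(i) some probability measure $\nu_\gamma$ with $\nu_\gamma(C)=1$ satisfies $P_\gamma(x,\cdot)\ge\delta\nu_\gamma(\cdot)$ for all $x\in C$;*

*(ii) $P_\gamma V\le V-1+b\mathbb I_C$.*

*If $\{V(X_n)\}_{n\ge0}$ is bounded in probability, then $\lim_{n\to\infty}T(x_*,\gamma_*,n)=0$.*

**Theorem 3.2 (WLLN).** *From any starting values for which the hypotheses of Theorem 3.1 hold, and for every bounded measurable $g:\mathcal X\to\mathbb R$,*

$$\frac1n\sum_{i=1}^n g(X_i)\to\pi(g)$$

*in $L^2$, and hence in probability.*

### 3.2 The Hypotheses

Theorems 3.1 and 3.2 of [13] assume all of the above. In particular, $\nu_\gamma(C)=1$ is part of the minorization condition there (see [13, Section 4.1]). They also assume that $\pi(V)<\infty$, that $\sup_C V<\infty$, and that the set of parameters satisfying (ii) is compact for the metric $\sup_x\|P_\gamma(x,\cdot)-P_{\gamma'}(x,\cdot)\|$. We use none of these three assumptions, so both theorems of [13] are special cases of ours.

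Boundedness in probability of $V(X_n)$ is also necessary for ergodicity, because $V$ is finite and

$$\mathbb P(V(X_n)>m)\le\pi(V>m)+T(x_*,\gamma_*,n).$$

## 4 The Proof Of The Ergodicity Theorem

Both theorems come from the following estimate.

**Lemma 4.1.** *Assume Diminishing Adaptation, and let $\epsilon>0$. Suppose that a set $S\in\mathcal F$, an integer $m\ge1$, a number $\eta\in(0,1)$ and probability measures $\nu_\gamma$ satisfy:*

*(a) $\pi(S^c)\le\epsilon$, and $\mathbb P(X_n\notin S)\le\epsilon$ for all $n$;*

*(b) $P_\gamma^m(x,\cdot)\ge\eta\nu_\gamma(\cdot)$ for all $x\in S$ and $\gamma\in\mathcal Y$.*

*Then there are integers $N$ and $n_0$ such that, for all $n\ge n_0$ and all measurable $f:\mathcal X\to[0,1]$,*

$$\mathbb E\,\big|\mathbb E[f(X_{n+N})\mid\mathcal G_n]-\pi(f)\big|\le4\epsilon.\tag{4.1}$$

Its proof, in Section 4.3, uses two elementary inequalities.

### 4.1 Doeblin's Inequality With An Error Term

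**Lemma 4.2.** *Let $K$ be a Markov kernel with $\pi K=\pi$. Suppose that $K(x,\cdot)\ge\eta\nu(\cdot)$ for all $x\in S$, where $\nu$ is a probability measure and $0<\eta<1$. Then every probability measure $\mu$ satisfies*

$$\|\mu K-\pi\|\le(1-\eta)\|\mu-\pi\|+\eta\,[\mu(S^c)+\pi(S^c)].$$

*Proof.* Fix $A\in\mathcal F$ and put $h(x)=K(x,A)-\eta\nu(A)$. Then $-\eta\le h\le1$ everywhere. The minorization, applied to $A$ and to $A^c$, gives $0\le h\le1-\eta$ on $S$. So $h$ differs from its truncation to $[0,1-\eta]$ by at most $\eta\mathbb I_{S^c}$. Applying (2.2) to the truncation,

$$|\mu K(A)-\pi(A)|=|\mu(h)-\pi(h)|\le(1-\eta)\|\mu-\pi\|+\eta\,[\mu(S^c)+\pi(S^c)].\qquad\square$$

### 4.2 The Frozen Chain

**Lemma 4.3.** *Fix $N\ge1$ and put $r_n=N\sum_{i=n}^{n+N-1}\mathbb E D_i$. For $0\le l\le N$ and measurable $f:\mathcal X\to[0,1]$,*

$$\mathbb E\,\big|\mathbb E[f(X_{n+l})\mid\mathcal G_n]-P_{\Gamma_n}^l f(X_n)\big|\le r_n.$$

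*Proof.* Put $Y_j=(P_{\Gamma_n}^{\,l-j}f)(X_{n+j})$, so that $Y_0=P_{\Gamma_n}^lf(X_n)$ and $Y_l=f(X_{n+l})$. Let $0\le j<l$. Since $\Gamma_n$ is $\mathcal G_{n+j}$-measurable, (2.1) gives

$$\mathbb E[Y_{j+1}-Y_j\mid\mathcal G_{n+j}]=\big((P_{\Gamma_{n+j}}-P_{\Gamma_n})P_{\Gamma_n}^{\,l-j-1}f\big)(X_{n+j}).$$

By (2.2) and the triangle inequality, the right side is at most $D_n+\dots+D_{n+j-1}$ in absolute value. Hence $\mathbb E\,|\mathbb E[Y_{j+1}-Y_j\mid\mathcal G_n]|\le r_n/N$. Now sum over $j$. $\square$

### 4.3 The Proof Of Lemma 4.1

*Proof.* Choose $k\ge1$ with $(1-\eta)^k\le\epsilon$. Put $N=km$, and let $r_n$ be as in Lemma 4.3. Diminishing Adaptation gives $r_n\to0$.

By (b), we may apply Lemma 4.2 $k$ times with $K=P_\gamma^m$, starting from the point mass at any $x\in\mathcal X$. Together with (2.2), this gives

$$|P_\gamma^Nf(x)-\pi(f)|\le(1-\eta)^k+\sum_{j=0}^{k-1}\eta(1-\eta)^{k-1-j}\,\big[P_\gamma^{jm}(x,S^c)+\pi(S^c)\big].\tag{4.2}$$

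The adaptive chain itself controls the error terms. Indeed, Lemma 4.3 for the function $\mathbb I_{S^c}$ and condition (a) give

$$\mathbb E\,P_{\Gamma_n}^{jm}(X_n,S^c)\le\mathbb P(X_{n+jm}\notin S)+r_n\le\epsilon+r_n,\qquad 0\le j<k.\tag{4.3}$$

Put $(x,\gamma)=(X_n,\Gamma_n)$ in (4.2) and take expectations. The weights $\eta(1-\eta)^{k-1-j}$ sum to at most $1$, so

$$\mathbb E\,|P_{\Gamma_n}^Nf(X_n)-\pi(f)|\le3\epsilon+r_n.$$

By Lemma 4.3 with $l=N$, the left side of (4.1) is therefore at most $3\epsilon+2r_n$. It remains to choose $n_0$ so that $2r_n\le\epsilon$ for all $n\ge n_0$. $\square$

### 4.4 The Proof Of Theorem 3.1

*Proof.* We may assume $\delta<1\le b$. Fix $\epsilon>0$. Since $V$ is finite and $V(X_n)$ is bounded in probability, there is an integer $m\ge1$ for which $S=\{V\le m\}$ satisfies (a). We check (b) with $\eta=\delta^m/(bm)$.

Let $x\in S$ and $\gamma\in\mathcal Y$. Iterating (ii),

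$$1\le P_\gamma^mV(x)\le V(x)-m+b\sum_{j=0}^{m-1}P_\gamma^j(x,C).$$

As $V(x)\le m$, some $j<m$ has $P_\gamma^j(x,C)\ge1/(bm)$. By (i), $\mu P_\gamma\ge\delta\mu(C)\nu_\gamma$ for every measure $\mu$. Using this $m-j$ times, and recalling that $\nu_\gamma(C)=1$, we get

$$P_\gamma^m(x,\cdot)\ge\delta^{m-j}P_\gamma^j(x,C)\,\nu_\gamma(\cdot)\ge\eta\nu_\gamma(\cdot).$$

So Lemma 4.1 applies. Taking $f=\mathbb I_A$ in (4.1) gives $|\mathbb P(X_{n+N}\in A)-\pi(A)|\le4\epsilon$ for all $A\in\mathcal F$ and $n\ge n_0$. Since $\epsilon$ was arbitrary, $T(x_*,\gamma_*,n)\to0$. $\square$

## 5 The Proof Of The WLLN

*Proof of Theorem 3.2.* After an affine change we may assume $0\le g\le1$. Put $Z_i=g(X_i)-\pi(g)$, so that $|Z_i|\le1$. Fix $\epsilon>0$. By Section 4.4, (4.1) holds for some $N$ and $n_0$. If $j\ge n_0+N$ and $i\le j-N$, then $Z_i$ is $\mathcal G_{j-N}$-measurable, and

$$|\mathbb E[Z_iZ_j]|\le\mathbb E\,\big|\mathbb E[Z_j\mid\mathcal G_{j-N}]\big|\le4\epsilon.$$

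By symmetry, this bound covers all pairs $(i,j)\in\{1,\dots,n\}^2$ except those with $|i-j|<N$ or $\max(i,j)<n_0+N$. Therefore

$$\mathbb E\Big[\Big(\frac1n\sum_{i=1}^nZ_i\Big)^2\Big]\le4\epsilon+\frac{2N}{n}+\frac{(n_0+N)^2}{n^2}.$$

Let $n\to\infty$ and then $\epsilon\to0$. $\square$

## 6 Remarks On The Method

The separate ingredients are classical.

- For $S=\mathcal X$, Lemma 4.2 is Doeblin's contraction; see [11, Chapter 16]. Hairer and Mattingly (2011) [9] give a direct contraction argument for a local minorization, in which a geometric drift condition controls the mass outside the small set.
- The fact that level sets of a drift function are small is standard for an aperiodic chain [11, Chapters 5 and 11]. Section 4.4 proves it with explicit constants.
- The comparison with the frozen chain is due to Roberts and Rosenthal [12], who prove it by coupling. Estimates like Lemma 4.3 appear in [1] and in Fort et al. (2011) [7].
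- Bai [2] and Łatuszyński and Rosenthal (2014) [10] draw conclusions about the frozen chain from the adaptive one when they study the necessity of Containment.

The simplification comes from (4.3), which we have not seen used for this purpose. In [13], boundedness in probability of $V(X_n)$ controls only the starting point of the frozen chain. Its later excursions must then be estimated uniformly in $\gamma$, and this is what calls for the splitting, the renewal estimates and compactness. In (4.3) the same hypothesis controls the frozen chain at every time we need. Even the ergodicity of a single kernel $P_\gamma$ is never invoked.
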